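\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}
\SetKwInput{KwInput}{Input}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand\A{\mathcal{A}}
\newcommand\B{\mathcal{B}}
\newcommand\CC{\mathcal{C}}
\newcommand\D{\mathcal{D}}
\newcommand\F{\mathcal{F}}
\newcommand\X{\mathcal{X}}
\newcommand\Y{\mathcal{Y}}
\newcommand\E{\mathbb{E}}
\newcommand\I{\mathbb{I}}
\newcommand\err{\mathrm{err}}
\newcommand\opt{\mathrm{opt}}
\newcommand\eps{\varepsilon}
\newcommand\Tri{\A_{\mathrm{Trial}}}
\newcommand\Fil{\A_{\mathrm{Filter}}}

\title{Private Realizable-to-Agnostic Transformation without Relabeling:\\ Sharper Bounds and General Label Sets}
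\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{li2025} showed how to turn an $(\eps,\delta)$-differentially private PAC learner with error $\alpha$ and sample complexity $m$ into a private agnostic learner with sample complexity $n=\widetilde O(m+d/\alpha^2)$, where $d$ is the VC dimension. Their theorem is limited to binary classes and fails with probability $O(\beta+\delta n)$ when the given learner fails with probability $\beta$. Its privacy cost can exceed $m$ by a factor of $\log(1/\alpha)$.

We give a different transformation, which draws a subsample conditioned on being realizable. It attains their sample bound from a learner with only constant success probability, has no $\delta n$ term, and extends to multiclass and partial classes, with $d$ the graph dimension. It also has a guarantee that involves no dimension: error $(1+\xi)\opt+O(\alpha)$ at a multiplicative cost of $O((1+\eps/\xi)\log(2/\xi))$ in the sample size. For binary classes under pure privacy, we lower the factor $\log(1/\alpha)$ to $\sqrt{\log(1/\alpha)}$ through a new bound on the growth function. Finally, we show that for multiclass and partial classes, private agnostic learning can be polynomially harder than private realizable learning and non-private agnostic learning put together.
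\end{abstract}

\section{Introduction}

A learning algorithm is differentially private~\citep{dwork2006,kasiviswanathan2011} if no single training example has much influence on the distribution of its output. Most private learners are designed for the \emph{realizable} setting, in which some concept of a known class $\CC$ makes no errors. In the \emph{agnostic} setting the distribution is arbitrary, and the learner must compete with the smallest error $\opt$ attained in $\CC$.

General transformations carry results from the first setting to the second~\citep{beimel2015,alon2020}. The strongest one we know of is due to \citet{li2025}. Let $\CC$ be a binary class of VC dimension $d$. Suppose it has an $(\eps,\delta)$-private realizable learner with error $\alpha$, failure probability $\beta$ and sample complexity $m$. They construct an $(\eps,\delta)$-private agnostic learner with excess error $O(\alpha)$, failure probability $O(\beta+\delta n)$ and sample complexity
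\begin{equation}\label{eq:lwy}
n=O\left(m+\frac{d\log(1/\alpha)+\log(1/\beta)}{\alpha\eps}+\frac{d+\log(1/\beta)}{\alpha^2}\right).
\end{equation}
Up to logarithms, this is the cost of private realizable learning plus the cost of non-private agnostic learning.

This result leaves three questions. First, it ties confidence to privacy: failure probability $\beta$ requires a learner with $\delta=O(\beta/n)$, and such a learner may need many more examples. Is that necessary? Second, the middle term of~\eqref{eq:lwy} can be of order $m\log(1/\alpha)$. Can this overhead be reduced for all classes? Third, the proof relies on binary labels and on uniform convergence. Uniform convergence can fail for learnable multiclass and partial classes~\citep{daniely2014,alon2021}. Is there a transformation linear in $m$ for these classes, and do the two costs still add?

\subsection{Results}

Our main theorem strengthens~\eqref{eq:lwy} and extends it beyond binary classes. We state it here for total concepts with a finite label set $\Y$. The graph dimension of a binary class is its VC dimension.

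\begin{theorem}[Informal Version of Theorem~\ref{thm:trans}]\label{thm:main}
Let $\eps\le1$ and $\delta\le\alpha\eps$. Suppose $\CC$ has an $(\eps,\delta)$-private realizable learner that uses $m$ examples and has error at most $\alpha$ with probability at least $1/10$. Put $M=m+\log(|\Y|/\beta)/(\alpha\eps)$. There are $(\eps,\delta)$-private learners that achieve the following on every distribution, with probability at least $1-\beta$.
\begin{enumerate}
\item[(i)] Error $\opt+O(\alpha)$ from $O\big(M+\frac{d\log(1/\alpha)}{\alpha\eps}+\frac{d+\log(1/\beta)}{\alpha^2}\big)$ examples, where $d$ is the graph dimension.
\item[(ii)] Error $(1+\xi)\opt+O(\alpha)$ from $O\big(M(1+\eps/\xi)\log(2/\xi)\big)$ examples, for any $\xi\in(0,1]$.
\end{enumerate}
Both learners are proper if the given learner is.
\end{theorem}

The formal theorem also covers infinite label sets and partial concepts. In it, $|\Y|$ is replaced by the size of an \emph{anchor set} (Definition~\ref{def:anchor}). If the realizable sample complexity has the usual $1/\alpha$ scaling, then $|\Y|$ can be replaced by $1$ for every class (Appendix~\ref{app:anchor}).

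For binary classes, part~(i) has the sample size~\eqref{eq:lwy}, but $m$ no longer depends on $\beta$ and the term $\delta n$ is gone. Up to a constant, the condition $\delta\le\alpha\eps$ holds whenever the earlier guarantee is nonvacuous. As an application, \citet[Theorem~1]{moran2026} learn any binary class of Littlestone dimension $L\ge1$ from $O\big((L\log\frac{L}{\alpha\eps\delta}+\log\frac1\beta)/(\alpha\eps)\big)$ realizable examples. Part~(i) then gives agnostic sample complexity
\[
O\left(\frac{L\log\frac{L}{\alpha\eps\delta}+\log(1/\beta)}{\alpha\eps}+\frac{d+\log(1/\beta)}{\alpha^2}\right).
\]
Going through~\eqref{eq:lwy} adds a term $L\log(1/\beta)/(\alpha\eps)$. For $\beta=2^{-L}$ and constant $\alpha,\eps,\delta$, the bound thus drops from $O(L^2)$ to $O(L\log L)$.

Part~(ii) needs no uniform convergence. For constant $\xi$ it costs only a constant factor over $M$. For $\xi=\alpha$ it gives an agnostic learner with sample complexity $\widetilde O(M+\eps M/\alpha)$.

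Our second result reduces the logarithmic overhead under pure privacy.

\begin{theorem}\label{thm:pure_intro}
Let $\CC$ be a binary class of VC dimension $d$, let $\eps\le1$, and let $\alpha,\beta\le1/2$. Suppose $\CC$ has an $\eps$-private $(\alpha,9/10)$-PAC learner with sample complexity $m\ge1/(\alpha\eps)$. Then it has an $\eps$-private $(O(\alpha),\beta)$-agnostic learner with sample complexity
\[
O\left(m\sqrt{\log(1/\alpha)}+\frac{\log(1/\beta)}{\alpha\eps}+\frac{d+\log(1/\beta)}{\alpha^2}\right),
\]
which is proper if the given learner is.
\end{theorem}

Our last result shows that the two costs do not add in general.

\begin{theorem}\label{thm:sep}
For every $d\ge1$ there is a class $\CC_d$ of total concepts, with countably many labels and graph dimension $d$, such that the following hold for all $\alpha\le1/80$, $\eps\le1$ and $0<\delta\le\alpha^2/d$.
\begin{enumerate}
\item[(i)] It has a non-private $(\alpha,1/4)$-agnostic learner using $O(\log(1/\alpha)/\alpha^2)$ examples.
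\item[(ii)] It has an $(\eps,\delta)$-private $(\alpha,1/4)$-PAC learner using $O((d+\log(1/\delta))/(\alpha\eps))$ examples.
\item[(iii)] Every $(\eps,\delta)$-private $(\alpha,1/4)$-agnostic learner for it uses $\Omega(d/\alpha^2)$ examples.
\end{enumerate}
The same holds for a class of partial concepts with labels $\{0,1\}$. For that class the learner in~(ii) is $\eps$-private and uses $O(d/(\alpha\eps))$ examples.
\end{theorem}

For $d=1/\alpha$, $\eps=1$ and $\delta=\alpha^3$, the first two tasks take $\widetilde O(\alpha^{-2})$ examples and the third takes $\Omega(\alpha^{-3})$. So the graph dimension in Theorem~\ref{thm:main}(i) cannot be replaced by a parameter that governs non-private learning, such as the Natarajan or DS dimension. Likewise, the factor $\eps/\xi$ in Theorem~\ref{thm:main}(ii) is needed at $\xi=\alpha$, even for classes that are easy to learn without privacy.

One gap remains for binary classes. We do not know whether excess error $O(\alpha)$ is always attainable with no logarithmic overhead. For $\delta>0$, Theorem~\ref{thm:main}(i) keeps the term $d\log(1/\alpha)/(\alpha\eps)$, which matters only when $\eps<\alpha\log(1/\alpha)$.

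\subsection{Related Work}

\paragraph{Realizable-to-agnostic transformation:} \citet{beimel2015} introduced the method of relabeling the data by a nearly optimal concept. \citet{alon2020} extended it to improper learners, and \citet{jung2020} applied it to multiclass learning. \citet{li2025} removed a factor of $1/\eps$, following a result for pure privacy by \citet{li2024}. The reduction of \citet{hopkins2022} avoids uniform convergence but uses public unlabeled data to obtain privacy. \citet{bun2023} avoid both by passing through replicability, at a polynomial cost in the sample size. \citet{yu2026} prove that the realizable and agnostic sample complexities of a binary class have the same order when accuracy and confidence are fixed and $\delta$ is inverse polynomial in the sample size.

\paragraph{Privacy through subsampling and rejection:} \citet[Lemma~2.7]{yu2026} pass to a uniformly random realizable subset in order to extend privacy from realizable inputs to all inputs. That lemma concerns accuracy on realizable data. \citet{dharangutte2026} build realizable learners from subsample scores that are monotone under deletion. Our privacy proof uses the same kind of monotonicity. Repeating a private algorithm until its output passes a test is an idea of \citet{liu2019}. Our contribution is to show that conditioning of this kind competes with $\opt$ on arbitrary data, with no loss in $\delta$. Other borrowed ideas are credited where they are used.

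\section{Preliminaries}

An \emph{example} is an element of $\X\times\Y$. A concept or hypothesis is a function $h:\X\to\Y\cup\{*\}$, and it \emph{errs} on $(x,y)$ if $h(x)\ne y$. It is \emph{total} if it never takes the value $*$. A \emph{binary class} consists of total concepts with $\Y=\{0,1\}$. Classes are nonempty, and we make the usual measurability assumptions.

For a distribution $\D$ on examples, $\err_\D(h)$ is the probability that $h$ errs, and $\opt=\inf_{c\in\CC}\err_\D(c)$. For a dataset $S=(z_1,\dots,z_n)$ and $T\subseteq[n]$, we write $S_T=(z_i)_{i\in T}$ and
\[
F(h)=\{i\in[n]: h\text{ errs on }z_i\},\qquad E(S)=\min_{c\in\CC}|F(c)|.
\]
A dataset is \emph{realizable} if some $c\in\CC$ errs on none of its entries.

\begin{definition}[PAC and Agnostic Learning]
An algorithm that reads $m$ independent examples from $\D$ is an $(\alpha,\beta)$-agnostic learner if, for every $\D$, its output has error at most $\opt+\alpha$ with probability at least $1-\beta$. It is an $(\alpha,\beta)$-PAC learner if this holds for every $\D$ on which some concept has error zero. It is \emph{proper} if its output always lies in $\CC$.
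\end{definition}

\begin{definition}[Differential Privacy~\citep{dwork2006}]
Two datasets are \emph{neighbors} if they have the same length and differ in one entry. An algorithm $\A$ is $(\eps,\delta)$-private if $\Pr[\A(S)\in O]\le e^\eps\Pr[\A(S')\in O]+\delta$ for all neighbors $S,S'$ and all events $O$. We write $\eps$-private for $(\eps,0)$-private.
\end{definition}

The \emph{growth function} $\Pi(n)$ is the largest number of distinct sets $F(c)$, $c\in\CC$, on a dataset of size $n$. The \emph{graph dimension} $d$ is the largest $n$ with $\Pi(n)=2^n$. In sample bounds we read $d$ as $\max(d,1)$. Since $d$ is the VC dimension of the family of error sets, two classical results apply.

\begin{lemma}[\citealp{sauer1972,talagrand1994}]\label{lem:vc}
For $n\ge d$ we have $\Pi(n)\le(en/d)^d$. Moreover, there is a universal constant $C_0$ such that if $n\ge C_0(d+\ln(1/\beta))/\alpha^2$ and $S\sim\D^n$, then with probability at least $1-\beta$ every $c\in\CC$ satisfies $\big|\err_\D(c)-|F(c)|/n\big|\le\alpha$.
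\end{lemma}

\begin{lemma}[Amplification by Subsampling~\citep{kasiviswanathan2011,balle2018}]\label{lem:sub}
Running an $(\eps,\delta)$-private algorithm on a fraction $q$ of the entries, drawn without replacement and in random order, is $(q(e^\eps-1),q\delta)$-private.
\end{lemma}

We will run the given learner on datasets of varying size. This requires an example to pad them with.

\begin{definition}[Anchor Set]\label{def:anchor}
A finite set $R$ of examples is an \emph{anchor set} for $\CC$ if every $c\in\CC$ is correct on some element of $R$.
\end{definition}

For total concepts and finite $\Y$, the set $\{x_0\}\times\Y$ is an anchor set for any $x_0\in\X$. In particular, binary classes have anchor sets of size two.

Let $\A$ be a learner with sample complexity $m$. For an example $r$ and a dataset $W$ of size at most $t$, define $\B_t(r,W)$ as follows. Pad $W$ to size $t$ with copies of $r$, draw $m$ entries with replacement, and run $\A$ on them. The next lemma is the resampling argument of \citet{bun2015}. We include the proof because we use it with $t<m$.

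\begin{lemma}[Padded Learner]\label{lem:pad}
Let $\eps\le1$, let $\A$ be an $(\eps,\delta)$-private $(\alpha,1-p)$-PAC learner with sample complexity $m$, and let $t\ge\max(2,30\eps m)$ be an integer.
\begin{enumerate}
\item[(a)] If $W,W'$ have size at most $t$ and differ by one insertion or deletion, then for all $r$ and $O$,
\[
\Pr[\B_t(r,W)\in O]\le e^{1/10}\Pr[\B_t(r,W')\in O]+\delta/\eps.
\]
\item[(b)] If $(r,W)$ is realizable, then with probability at least $p$ the hypothesis $\B_t(r,W)$ errs on at most $\alpha t$ entries of $W$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part~(b) is the PAC guarantee for the uniform distribution on the padded dataset.

For~(a), the padded datasets differ in one slot, up to order. Let $q_k$ and $q'_k$ be the two probabilities of $O$ given that this slot is drawn exactly $k$ times, so that $q_0=q_0'$. Redrawing a random one of these $k$ draws from the other slots gives the experiment for $k-1$ and changes one input of $\A$. By induction,
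\[
q_k\le e^{k\eps}q_0+ke^{(k-1)\eps}\delta,\qquad q'_k\ge e^{-k\eps}q_0-k\delta .
\]
For $k\sim\mathrm{Bin}(m,1/t)$ we have $\E e^{k\eps}\le e^{2/30}$, $\E[ke^{(k-1)\eps}]\le e^{2/30}m/t$ and $\E e^{-k\eps}\ge e^{-1/30}$. Hence $\E q_k\le e^{1/10}(\E q'_k+2\delta m/t)\le e^{1/10}\E q_k'+\delta/\eps$.
\end{proof}

\section{The Transformation}\label{sec:trans}

Relabeling selects one of the labelings that $\CC$ induces on the sample. Its privacy depends on a new point having few possible labels, and its accuracy depends on the number of labelings being small. We make no such selection. We draw a random subsample and condition on its being realizable. Deleting an example preserves realizability, so the conditioning does not make any example more likely to be drawn. The privacy gain from subsampling therefore survives, even if the conditioning event is exponentially unlikely.

To see why the output should be accurate, let $P(\mu)$ be the probability that a subsample of rate $\mu$ is realizable. Suppose the hypothesis learned from the subsample errs on $\tau$ of the input examples. A realizable extension of the subsample must avoid most of these, so $P(\mu)$ decays roughly like $e^{-\mu\tau}$. On the other hand, $P(\mu)$ is at least about $e^{-\mu E(S)}$, the probability of avoiding the errors of the best concept. Thus $\tau$ cannot be much larger than $E(S)$ at all rates.

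We also condition on the hypothesis passing a test on a second subsample. This makes the argument above precise. It also removes the failure probability of the given learner, and $\delta$, from the final confidence.

Throughout this section, $\eps\le1$, $\alpha,\beta\le1/2$ and $\delta\le\alpha\eps$. We fix an anchor set $R$ and an $(\eps,\delta)$-private $(\alpha,9/10)$-PAC learner $\A$ with sample complexity $m\ge1/(\alpha\eps)$, and we put
\[
k_0=3100\,\alpha\eps m,\qquad k(\mu)=k_0+600\,\alpha\mu n .
\]
A random subset of $[n]$ has \emph{rate} $\mu$ if it contains each index independently with probability $1-e^{-\mu}$. Rates add under independent unions. Let $P_S(\mu)$ be the probability that $(r,S_T)$ is realizable, where $r$ is uniform in $R$ and $T$ has rate $\mu$. By considering a best concept on $S$ and an anchor on which it is correct, we get
\begin{equation}\label{eq:P}
P_S(\mu)\ge e^{-\mu E(S)}/|R|.
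\end{equation}

The transformation is given in Algorithms~\ref{alg:trial} and~\ref{alg:filter}. It has a parameter $\lambda\le1/100$ and uses the rates $\lambda_j=(2/3)^j\lambda$ for $j\ge0$. It also takes nonnegative weights $w_j(S)$ with $0<\sum_jw_j(S)<\infty$ and
\begin{equation}\label{eq:w}
w_j(S)\le e^{6\lambda}w_j(S')\quad\text{for all $j$ and all neighbors }S,S'.
\end{equation}

\begin{algorithm}[t]
\caption{$\Tri$}\label{alg:trial}
\DontPrintSemicolon
\KwInput{Rate $\mu\le1/100$, Dataset $S$ of size $n$}
Set $t=\lceil30\eps m+6\mu n\rceil$\;
Draw $r\in R$ uniformly, and draw independent sets $U,V_1,V_2\subseteq[n]$ of rate $\mu$\;
Set $V=V_1\cup V_2$ and $T=U\cup V$\;
Let $g=\B_t(r,S_U)$ if $|U|\le t$, and let $g$ be a fixed hypothesis otherwise\;
Accept $g$ if (A1) $|T|\le t$, (A2) $(r,S_T)$ is realizable, and (A3) $|V\cap F(g)|\le k(\mu)$\;
\end{algorithm}

\begin{algorithm}[t]
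\caption{$\Fil$}\label{alg:filter}
\DontPrintSemicolon
\KwInput{Parameter $\lambda$, Weights $(w_j)_{j\ge0}$, Dataset $S$ of size $n$}
Draw $j$ with probability proportional to $w_j(S)$\;
Run $\Tri$ on $S$ with rate $\lambda_j$\;
If it accepts a hypothesis, output that hypothesis. Otherwise return to line 1\;
\end{algorithm}

Let $a_j(S,O)$ be the probability that a trial of rate $\lambda_j$ accepts a hypothesis in $O$, and let $N(S,O)=\sum_jw_j(S)a_j(S,O)$. We omit $O$ when it is the set of all hypotheses. Then
\[
\Pr[\Fil(S)\in O]=N(S,O)/N(S).
\]
We first show that the tests (A1) and (A3) cost only a constant factor. This is what keeps $\delta$ from growing under the conditioning.

\begin{claim}\label{cla:accept}
A trial of rate $\mu$ accepts with probability at least $P_S(3\mu)/40$.
\end{claim}

\begin{proof}
The set $T$ has rate $3\mu$, and (A2) is preserved when an index is deleted from $T$. So $\Pr[i\in T\mid\text{(A2)}]\le3\mu$ for every $i$, and Markov's inequality gives $\Pr[\text{(A1)}\mid\text{(A2)}]\ge1/2$. Fix $r$ and $T$ satisfying both tests. It remains to show that (A3) has conditional probability at least $1/20$.

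Given $T$, each $i\in T$ lies in $U$ independently with the same probability $q\ge1/3$. Let $G$ be the event $|U\cap F(g)|\le\alpha t$. Lemma~\ref{lem:pad}(b) gives $\Pr[G]\ge1/10$. For $i\in T$, condition on $U'=U\setminus\{i\}$. Apply Lemma~\ref{lem:pad}(a) to the set of hypotheses that err on $z_i$ and on at most $\alpha t$ entries of $S_{U'}$. Since $(1-q)/q\le2$ and $\delta/\eps\le\alpha$,
\[
\Pr[i\in F(g)\setminus U,\ G]\le2e^{1/10}\Pr\big[i\in U\cap F(g),\ |U\cap F(g)|\le\alpha t+1\big]+\alpha .
\]
We sum over $i\in T$, add the errors inside $U$, and use $\alpha t\ge30$ to obtain
\[
\E\big[|T\cap F(g)|\cdot\I[G]\big]\le2e^{1/10}(\alpha t+1)+\alpha t+\alpha t\le5\alpha t .
\]
By Markov's inequality, $|T\cap F(g)|\le100\alpha t$ with probability at least $1/10-1/20$. Finally, $100\alpha t\le k(\mu)$ because $\eps m\ge1$.
\end{proof}

\begin{lemma}[Privacy of $\Fil$]\label{lem:priv}
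$\Fil$ is $(100\lambda,100\lambda\delta/\eps)$-private. Moreover, $N(S)\le e^{50\lambda}N(S')$ for all neighbors $S,S'$.
\end{lemma}

\begin{proof}
Let $S,S'$ differ at index $i$, and put $\delta'=\delta/\eps\le1$. Fix $j$ and $O$. Conditioned on $i\notin T$, let $b$ be the probability that the trial of rate $\lambda_j$ accepts a hypothesis in $O$, and let $p$ be the probability of (A2). These numbers are the same for $S$ and $S'$. As $\Pr[i\notin T]\ge e^{-3\lambda}$, Claim~\ref{cla:accept} gives
\[
b\le e^{3\lambda}a_j(S',O),\qquad p\le e^{3\lambda}P_{S'}(3\lambda_j)\le40e^{3\lambda}a_j(S').
\]

Now run the trial on $S$. If $i\notin U$, then deleting $i$ from $V$ does not affect $g$ and preserves all three tests. So in this case the conditional probability of accepting a hypothesis in $O$ is at most $b$.

If $i\in U$, fix $r$ and the sets. Whenever (A1) and (A2) hold, they also hold with $i$ deleted. We can then apply Lemma~\ref{lem:pad}(a) to the set of $g\in O$ with $|(V\setminus\{i\})\cap F(g)|\le k(\lambda_j)$. After averaging, the conditional probability in this case is at most $e^{1/10}b+\delta'p$. Since $\Pr[i\in U]\le\lambda$,
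\[
a_j(S,O)\le e^\lambda b+\lambda\delta'p\le e^{4\lambda}\big(a_j(S',O)+40\lambda\delta'a_j(S')\big).
\]
Summing over $j$ and using~\eqref{eq:w}, we get
\[
N(S,O)\le e^{10\lambda}\big(N(S',O)+40\lambda\delta'N(S')\big).
\]
Taking $O$ to be everything yields $N(S)\le e^{50\lambda}N(S')$, and the same holds with $S$ and $S'$ exchanged. Therefore
\[
\frac{N(S,O)}{N(S)}\le e^{60\lambda}\left(\frac{N(S',O)}{N(S')}+40\lambda\delta'\right).
\]
The lemma follows because $40e^{60\lambda}\le100$.
\end{proof}

Next we pass from empirical error to population error. The generalization theorems for approximate privacy have a failure probability that depends on $\delta$. We avoid them by conditioning on everything that $\A$ has seen. The remaining examples are then protected by pure privacy, and we can argue as \citet{dwork2015} do in that case. The \emph{transcript} $\Theta$ is the tuple $(j,r,U,V,S_T,g)$ of the accepted trial.

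\begin{lemma}[Generalization of $\Fil$]\label{lem:gen}
Suppose $\lambda n\ge31\eps m$ and $S\sim\D^n$. Let $Q$ be a set of examples determined by $\Theta$. With probability at least $1-\beta$,
\[
\D(Q)\le e^{65\lambda}\left(\frac{|\{i:z_i\in Q\}|}{n}+\frac{\ln(1/\beta)}{\lambda n}\right).
\]
\end{lemma}

\begin{proof}
In a single unconditioned trial of rate $\lambda_j$, the examples outside $T$ are independent draws from $\D$ given $\Theta$. Passing to the accepted trial multiplies the joint law of $(S,\Theta)$ by $\I[\text{accept}]\,w_j(S)/N(S)$, and acceptance is determined by $\Theta$. So, given $\Theta$, the examples outside $T$ have density proportional to $w_j(S)/N(S)$ with respect to $\D^{n-|T|}$.

By~\eqref{eq:w} and Lemma~\ref{lem:priv}, changing one example changes this density by a factor of at most $e^{56\lambda}$. Hence each of these examples, conditioned on all the others, lies in $Q$ with probability at least $e^{-56\lambda}\D(Q)$. Let $Z$ count those that do. By (A1) we have $|T|\le7\lambda n$, so $n-|T|\ge e^{-8\lambda}n$. Revealing the examples one at a time and using $1-e^{-\lambda}\ge\lambda e^{-\lambda}$ gives
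\[
\E[e^{-\lambda Z}\mid\Theta]\le\exp\big(-(1-e^{-\lambda})e^{-56\lambda}\D(Q)(n-|T|)\big)\le\exp\big(-\lambda ne^{-65\lambda}\D(Q)\big).
\]
Markov's inequality completes the proof.
\end{proof}

We turn to the empirical error. The following claim is the reason for splitting $V$ in two. It trades the test (A3) for the event that $V_2$ contains no error at all, whose probability we can compute exactly.

\begin{claim}\label{cla:split}
In a trial of rate $\mu$ on a fixed dataset, let $G$ be an event determined by $(r,U,V,g)$. Then
\[
\Pr[\text{accept},\,G]\le e^{k(\mu)}\Pr[\text{accept},\,G,\ V_2\cap F(g)=\emptyset].
\]
\end{claim}

\begin{proof}
Condition on $(r,U,V,g)$, which determines acceptance. Each $i\in V$ lies outside $V_2$ independently with probability $1/(1+e^\mu)\ge1/e$. On acceptance, at most $k(\mu)$ of these indices are in $F(g)$.
\end{proof}

When the graph dimension is finite, a single rate is enough.

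\begin{lemma}[Utility with One Rate]\label{lem:one}
Let $\gamma=\max(\alpha,\eps)$ and $\lambda=\gamma/100$. Suppose
\begin{equation}\label{eq:one}
\alpha\lambda n\ge k_0+\ln\frac{40|R|\,\Pi(n)}{\beta}\qquad\text{and}\qquad n\ge C_0\,\frac{d+\ln(1/\beta)}{\alpha^2}.
\end{equation}
Then there is an $(\eps,\delta)$-private $(O(\alpha),3\beta)$-agnostic learner with sample complexity $\lceil2n\gamma/\eps\rceil$, all of whose outputs are outputs of $\A$.
\end{lemma}

\begin{proof}
Take $w_0=1$ and $w_j=0$ for $j\ge1$, and run $\Fil$ on $n$ entries of the input drawn without replacement. Since $e^\gamma-1\le2\gamma$, Lemmas~\ref{lem:priv} and~\ref{lem:sub} give $(\eps,\delta)$-privacy. The subsample $S$ has law $\D^n$.

Fix $S$, and put $E=E(S)$ and $\Delta=601\alpha n$. For $c\in\CC$, let $G_c$ be the event that $T\cap F(c)=\emptyset$ and $|F(g)\cup F(c)|\ge E+\Delta$. The set $U\cup V_1$ misses $F(c)$ with probability at most $e^{-2\lambda E}$. The set $V_2$ is independent of $(r,U,V_1,g)$, and it misses a given set of size at least $E+\Delta$ with probability at most $e^{-\lambda(E+\Delta)}$. By Claim~\ref{cla:split},
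\[
\Pr[\text{accept},\,G_c]\le e^{k(\lambda)}e^{-2\lambda E}e^{-\lambda(E+\Delta)}=e^{k_0-\alpha\lambda n}e^{-3\lambda E}.
\]
By Claim~\ref{cla:accept} and~\eqref{eq:P}, the trial accepts with probability at least $e^{-3\lambda E}/(40|R|)$. There are at most $\Pi(n)$ distinct events $G_c$. So, by~\eqref{eq:one}, with probability at least $1-\beta$ none of them occurs in the accepted trial.

Choose a concept $c$ consistent with $S_T$, by a rule that depends only on $S_T$. Then $|F(g)\cup F(c)|<E+\Delta$. As $|F(c)|\ge E$, this implies both
\[
|F(c)|\le E+\Delta\qquad\text{and}\qquad|F(g)\setminus F(c)|\le\Delta .
\]
By the first inequality and Lemma~\ref{lem:vc}, $\err_\D(c)\le\opt+603\alpha$, except with probability $\beta$. Let $Q$ be the set of examples on which $g$ errs and $c$ does not. It is determined by $\Theta$, and~\eqref{eq:one} implies $\lambda n\ge31\eps m$ and $\ln(1/\beta)\le\alpha\lambda n$. By the second inequality and Lemma~\ref{lem:gen}, $\D(Q)=O(\alpha)$, except with probability $\beta$. We conclude using $\err_\D(g)\le\err_\D(c)+\D(Q)$.
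\end{proof}

Without a bound on $\Pi(n)$ we cannot take a union over concepts. Instead we use the identity $2\lambda_j=3\lambda_{j+1}$, which lets us charge the failures at one rate to the acceptances at the next.

\begin{lemma}[Utility with Many Rates]\label{lem:many}
Let $\xi\in(0,1]$, $\lambda=\min(\eps,\xi)/100$ and $K=k_0+\ln(120|R|/\beta)$. Suppose $\alpha\lambda n\ge7K\ln(6/\xi)$. There are weights satisfying~\eqref{eq:w} such that, for every $\D$ and with probability at least $1-3\beta$, the output of $\Fil$ on $S\sim\D^n$ has error at most $(1+3\xi)\opt+O(\alpha)$.
\end{lemma}

\begin{proof}
Write $E=E(S)$ and define
\[
\Lambda=(1+\xi)E+\alpha n,\qquad u_j=\frac{\lambda_j\Lambda}{K},\qquad w_j(S)=\left(\frac23\right)^j\frac{e^{3Ku_j}}{(1+u_j)^{6K}} .
\]
The derivative of $\ln w_j$ in $\Lambda$ is $\lambda_j(3-6/(1+u_j))$, which has absolute value at most $3\lambda$. Between neighbors, $\Lambda$ changes by at most $2$. This proves~\eqref{eq:w}.

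Fix $S$, and let $O$ be the set of hypotheses with $|F(g)|\ge\Lambda+600\alpha n$. We show that $N(S,O)\le\beta N(S)$ by treating large and small rates separately.

Suppose $u_j\ge1$. On acceptance, $(r,S_{U\cup V_1})$ is realizable. This event has probability $P_S(2\lambda_j)=P_S(3\lambda_{j+1})$. Claim~\ref{cla:split}, the independence of $V_2$, and Claim~\ref{cla:accept} give
\[
a_j(S,O)\le e^{k(\lambda_j)}e^{-\lambda_j(\Lambda+600\alpha n)}P_S(3\lambda_{j+1})\le40e^{k_0-Ku_j}a_{j+1}(S).
\]
Since $u_{j+1}=2u_j/3$, we also have
\[
\frac{w_je^{-Ku_j}}{w_{j+1}}=\frac32\left(\frac{1+2u_j/3}{1+u_j}\right)^{6K}\le\frac32\left(\frac56\right)^{6K}\le\frac32e^{-K}.
\]
Thus $w_ja_j(S,O)\le60e^{k_0-K}w_{j+1}a_{j+1}(S)=\frac\beta2w_{j+1}a_{j+1}(S)$. Together, these indices contribute at most $\beta N(S)/2$.

Suppose $u_j<1$. Then $3u_j\le6\ln(1+u_j)$, so $w_j\le(2/3)^j$. In particular the weights are summable, and these indices contribute at most $3$. We now bound $N(S)$ from below. The inequality $\ln(1+u)\le\theta u+\ln(1/\theta)$ holds for $\theta\in(0,1]$. Taking $\theta=\xi/6$ and using $\xi\Lambda\le2(\Lambda-E)$, we get
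\[
6K\ln(1+u_0)\le2\lambda(\Lambda-E)+6K\ln(6/\xi).
\]
By Claim~\ref{cla:accept}, \eqref{eq:P} and $\Lambda-E\ge\alpha n$,
\[
N(S)\ge\frac{w_0e^{-3\lambda E}}{40|R|}\ge\frac{\exp\big(\lambda(\Lambda-E)-6K\ln(6/\xi)\big)}{40|R|}\ge\frac{e^K}{40|R|}\ge\frac6\beta .
\]
So the small rates also contribute at most $\beta N(S)/2$.

Hence $|F(g)|\le(1+\xi)E+601\alpha n$ with probability at least $1-\beta$. To bound $E$, fix $c\in\CC$ with $\err_\D(c)\le\opt+\alpha$. We have $\E e^{\lambda|F(c)|}\le\exp(\lambda e^\lambda n\,\err_\D(c))$ and $\ln(1/\beta)\le\alpha\lambda n$. So $E/n\le e^\lambda(\opt+\alpha)+\alpha$ with probability at least $1-\beta$. Finally, $\lambda n\ge k_0/\alpha\ge31\eps m$, so Lemma~\ref{lem:gen} applies to the set of examples on which $g$ errs. With probability at least $1-3\beta$,
\[
\err_\D(g)\le e^{66\lambda}(1+\xi)\opt+O(\alpha)\le(1+3\xi)\opt+O(\alpha),
\]
where the last step uses $e^{66\lambda}\le1+\xi$.
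\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:trans}
Let $\eps\in(0,1]$, $\alpha,\beta\in(0,1/2]$ and $0\le\delta\le\alpha\eps$. Let $\CC$ be a class of possibly partial concepts, over any label set, with anchor set $R$. Suppose $\A$ is an $(\eps,\delta)$-private $(\alpha,9/10)$-PAC learner for $\CC$ with sample complexity $m$, and put $M=m+\ln(|R|/\beta)/(\alpha\eps)$.
\begin{enumerate}
\item[(i)] If $\CC$ has finite graph dimension $d$, it has an $(\eps,\delta)$-private $(O(\alpha),\beta)$-agnostic learner with sample complexity
\[
O\left(M+\frac{d\log(1/\alpha)}{\alpha\eps}+\frac{d+\log(1/\beta)}{\alpha^2}\right).
\]
\item[(ii)] For every $\xi\in(0,1]$ there is an $(\eps,\delta)$-private learner that, on every distribution, has error at most $(1+\xi)\opt+O(\alpha)$ with probability at least $1-\beta$. Its sample complexity is
\[
O\left(M\left(1+\frac\eps\xi\right)\log\frac2\xi\right).
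\]
\end{enumerate}
All hidden constants are universal. Every output of either learner is an output of $\A$, so properness is preserved.
\end{theorem}

\begin{proof}
A learner may ignore examples. We can therefore assume $m\ge1/(\alpha\eps)$, which changes $M$ by at most a constant factor.

For~(i), take $\gamma$ and $\lambda$ as in Lemma~\ref{lem:one}. Since $\lambda\ge\alpha/100$, Lemma~\ref{lem:vc} gives, for $n\ge d$,
\[
\ln\Pi(n)\le d\ln\frac{en}d\le\frac{\alpha\lambda n}2+d\ln\frac2{\alpha\lambda}\le\frac{\alpha\lambda n}2+d\ln\frac{200}{\alpha^2}.
\]
So~\eqref{eq:one} holds, with $\beta/3$ in place of $\beta$, for some
\[
n=O\left(\frac{\alpha\eps M+d\log(1/\alpha)}{\alpha\gamma}+\frac{d+\log(1/\beta)}{\alpha^2}\right).
\]
The learner uses $O(n\gamma/\eps)$ examples. If $\gamma=\eps$, this is the stated bound. If $\gamma=\alpha$, the last term becomes $(d+\log(1/\beta))/(\alpha\eps)$ and is absorbed by the others.

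For~(ii), apply Lemma~\ref{lem:many} with $\xi/3$ and $\beta/3$. Privacy follows from Lemma~\ref{lem:priv}, because $\lambda\le\eps/100$.
\end{proof}

\section{Pure Differential Privacy}

In this section we prove Theorem~\ref{thm:pure_intro}. The factor $\log(1/\alpha)$ in Theorem~\ref{thm:trans}(i) comes from Sauer's lemma. We show that a purely private learner forces a better bound on the growth function.

\begin{lemma}[Growth of Privately Learnable Classes]\label{lem:growth}
There is a universal constant $\alpha_0>0$ with the following property. Let $\alpha\le\alpha_0$ and $\eps\le1$. Suppose a binary class has an $\eps$-private $(\alpha,9/10)$-PAC learner with sample complexity $m$, and $\kappa=\alpha\eps m\ge1$. Then $d=O(\kappa)$, and
\[
\ln\Pi(n)=O\big(\kappa\sqrt{\log(1/\alpha)}\big)\quad\text{for all }n\le\kappa/\alpha^3 .
\]
\end{lemma}

The proof draws two facts from privacy. The class has an online learner that makes $O(\kappa)$ mistakes, and every Hamming ball of radius $O(\kappa)$ contains only $e^{O(\kappa)}$ of its labelings. We then run the online learner on blocks of points whose sizes grow by a factor of about $e^\ell$. Each block contributes $O(\kappa)$ to $\ln\Pi(n)$, and each mistake contributes $O(\ell)$. The total is $O(\kappa\log(1/\alpha)/\ell+\kappa\ell)$.

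We first need a learner that handles larger datasets. It comes from the three-hypothesis construction of \citet{schapire1990}.

\begin{claim}\label{cla:boost}
An $\eps$-private $(\alpha,1-p)$-PAC learner $\A$ with sample complexity $m$ yields an $\eps$-private $(6\alpha^2,1-p^3/4)$-PAC learner with sample complexity $O(m/\alpha)$.
\end{claim}

\begin{proof}
For a set $Q$ of examples, define $\A_Q$ as follows. Read $\lceil8m/\alpha\rceil$ fresh examples. Keep those in $Q$, and keep each of the others with probability $\alpha$. Take the first $m$ kept examples, fill any shortfall with a fixed example, shuffle, and run $\A$. Changing one input changes at most one element of the shuffled multiset, so $\A_Q$ is $\eps$-private.

With probability at least $1/2$ there is no shortfall. In that case $\A$ receives independent examples from $\D$ reweighted by $1$ on $Q$ and by $\alpha$ elsewhere. The normalizing constant is at most $\alpha+\D(Q)$. So, with probability at least $p/2$, the errors of $\A_Q$ have $\D$-mass at most $\alpha+\D(Q)$ in total and at most $\alpha(\alpha+\D(Q))$ inside $Q$.

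Let $h_1$ be the output of $\A$. Let $h_2$ be the output of $\A_Q$, where $Q$ is the error set of $h_1$. Let $h_3$ be the output of $\A_{Q'}$, where $Q'=\{(x,y):h_1(x)\ne h_2(x)\}$. Output the majority vote. The three runs use disjoint data, so the result is $\eps$-private. Suppose all three succeed. Then $h_1$ and $h_2$ err together with probability at most $2\alpha^2$. Also $\D(Q')\le3\alpha$, so the errors of $h_3$ inside $Q'$ have mass at most $4\alpha^2$.
\end{proof}

Assume the hypotheses of Lemma~\ref{lem:growth} and fix $n\le\kappa/\alpha^3$. Two applications of Claim~\ref{cla:boost} give a learner with error $216\alpha^4$, constant success probability and sample complexity $O(m/\alpha^3)$. Put $k=\lceil C\kappa\rceil$ and $t=\lfloor k/(216\alpha^4)\rfloor$. Let $\B(W)$ be the padded version $\B_t(r,W)$ of this learner, with $r$ uniform in an anchor set of size two.

For a large enough universal constant $C$, Lemma~\ref{lem:pad} applies and $\B$ succeeds with probability at least $e^{-k}$. For small enough $\alpha_0$, we have $t\ge n+14k$. Suppose $W$ and $W_0$ have size at most $t$, they differ by at most $s$ insertions and deletions, and $W$ is realizable. Iterating Lemma~\ref{lem:pad}(a) gives
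\begin{equation}\label{eq:group}
\Pr[\B(W_0)\text{ errs on at most $k$ entries of }W]\ge e^{-k-s/10}.
\end{equation}

The first fact is essentially due to \citet{feldman2014}.

\begin{claim}\label{cla:ldim}
The Littlestone dimension of $\CC$ is less than $10k$.
\end{claim}

\begin{proof}
Otherwise there is a complete binary tree of depth $10k$, with nodes labeled by points, in which every path spells a realizable dataset. Let $W$ be the dataset of a uniformly random path. A fixed hypothesis errs on each successive entry with conditional probability at least $1/2$. So it errs at most $k$ times with probability at most $2^k(3/4)^{10k}<e^{-2k}$. This contradicts~\eqref{eq:group} with $W_0$ empty.
\end{proof}

For the second fact, we repeat each point in proportion to the information it carries.

\begin{claim}\label{cla:ball}
Let $X\subseteq\X$ have size at most $n$, and let $f:X\to\{0,1\}$. At most $e^{53k}$ restrictions of concepts to $X$ differ from $f$ on at most $12k$ points.
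\end{claim}

\begin{proof}
Identify each such restriction with the set $Z\subseteq X$ on which it differs from $f$. Let $\F$ be the family of these sets, and assume $H=\ln|\F|>0$. Order $X$, and write each $Z$ as an increasing sequence $(v_1,\dots,v_{12k})$, completed with blanks. Let $\pi(v_i\mid v_{<i})$ denote conditional probabilities under the uniform distribution on $\F$. The numbers $s_i=-\ln\pi(v_i\mid v_{<i})$ are nonnegative and sum to $H$.

Let $W_0$ consist of the examples $(x,f(x))$ for $x\in X$. Form $W_Z$ as follows: for each nonblank $v_i$, delete $(v_i,f(v_i))$ and insert $\lceil2ks_i/H\rceil$ copies of $(v_i,1-f(v_i))$. This takes at most $12k$ deletions and $14k$ insertions, and $W_Z$ is realizable. By~\eqref{eq:group} and averaging, some fixed hypothesis $h$ errs at most $k$ times on $W_Z$ for at least $e^{H-4k}$ sets $Z$. Call these sets \emph{good}, and let $Q=\{x\in X:h(x)\ne f(x)\}$. Every good $Z$ satisfies
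\[
|Q\setminus Z|\le k\qquad\text{and}\qquad\sum_{i:\,v_i\in Z\setminus Q}s_i\le H/2 .
\]
In particular, $|Q|\le13k$.

The \emph{signature} of $Z$ is its sequence with each element of $Z\setminus Q$ replaced by a question mark. A signature is determined by $Z\cap Q$ and by the kind of symbol at each position, so there are at most $2^{13k}3^{12k}$ signatures. Given a signature, fill in its question marks from left to right by sampling from $\pi(\cdot\mid v_{<i})$, and abort if the prefix is impossible. Every good set with this signature is produced with probability at least $e^{-H/2}$. Hence there are at most $e^{H/2}$ such sets. It follows that $e^{H-4k}\le2^{13k}3^{12k}e^{H/2}$, and so $H\le53k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
Claim~\ref{cla:ldim} gives $d<10k=O(\kappa)$. By the theorem of \citet{littlestone1988}, it also gives a deterministic online learner that makes at most $10k$ mistakes on any realizable sequence.

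Fix a set $X$ of at most $n$ points. Let $\F$ be the set of restrictions of concepts to $X$, and let $H=\ln|\F|$. We may assume $H\ge k$. Put $\ell=\sqrt{\ln(1/\alpha)}$ and $b=3He^\ell$.

We construct sets $X=X_0\supseteq X_1\supseteq\dots\supseteq X_J=\emptyset$ such that any two members of $\F$ that agree on $X_{j+1}$ differ on at most $b$ points of $X_j$. If $|X_j|\le b$, take $X_{j+1}=\emptyset$. Otherwise draw $\lceil e^{-\ell}|X_j|\rceil\le2e^{-\ell}|X_j|$ points of $X_j$ with replacement. A pair that differs on more than $b$ points of $X_j$ agrees on the draw with probability at most $e^{-3H}$. There are at most $e^{2H}$ pairs, so some draw can serve as $X_{j+1}$. Since $|X|/b\le\alpha^{-3}$, we get $J=O(\ell)$ when $\alpha_0$ is small.

Present the points to the online learner in a fixed order, one block $X_j\setminus X_{j+1}$ at a time, for $j=J-1,\dots,0$. Fix a block $Y$ and a realizable labeling of the earlier blocks. Let $\mathcal V$ be the set of labelings of $Y$ that extend it within $\F$. For $v\in\mathcal V$, let $I(v)\subseteq Y$ be the set of points of $Y$ where the online learner errs. With $u=k/b\le1$, we claim that
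\begin{equation}\label{eq:block}
\sum_{v\in\mathcal V}u^{|I(v)|}\le2e^{53k}\le e^{54k}.
\end{equation}

To prove this, fix $f\in\mathcal V$, and let $Y'$ contain each point of $Y$ independently with probability $u$. Say that $v$ is \emph{caught} if $I(v)\subseteq Y'$ and $v$ differs from $f$ on at most $12k$ points of $Y'$. The expected number of such points in $Y'\setminus I(v)$ is at most $ub=k$, and $|I(v)|\le10k$. By independence and Markov's inequality, $v$ is caught with probability at least $u^{|I(v)|}/2$. The first point at which two labelings $v,v'$ differ lies in $I(v)\cup I(v')$. So distinct caught labelings have distinct restrictions to $Y'$. By Claim~\ref{cla:ball}, at most $e^{53k}$ labelings are caught. Taking expectations proves~\eqref{eq:block}.

Applying~\eqref{eq:block} to the blocks from last to first gives
\[
e^Hu^{10k}\le\sum_{c\in\F}u^{\text{number of mistakes on }c}\le e^{54kJ}.
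\]
Thus $H/k\le54J+10\ell+10\ln(3H/k)$, which implies $H=O(k\ell)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure_intro}]
We may assume that $\alpha$ is below any fixed constant, since otherwise every hypothesis has excess error $O(\alpha)$. Let $\kappa=\alpha\eps m$, so that $d=O(\kappa)$. If $\ln(1/\beta)\ge\kappa\ln(1/\alpha)$, the result follows from Theorem~\ref{thm:trans}(i). Otherwise let $\gamma=\max(\alpha,\eps)$ and
\[
n=\left\lceil C'\left(\frac{\kappa\sqrt{\ln(1/\alpha)}+\ln(1/\beta)}{\alpha\gamma}+\frac{d+\ln(1/\beta)}{\alpha^2}\right)\right\rceil
\]
for a large constant $C'$. Then $n=O(\kappa\log(1/\alpha)/\alpha^2)$, so $n\le\kappa/\alpha^3$ for small $\alpha$. By Lemma~\ref{lem:growth}, condition~\eqref{eq:one} holds with $\beta/3$ in place of $\beta$. Apply Lemma~\ref{lem:one} to the original learner. The resulting sample size $O(n\gamma/\eps)$ is within the stated bound, as in the proof of Theorem~\ref{thm:trans}.
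\end{proof}

\section{A Separation beyond Binary Classes}

In this section we prove Theorem~\ref{thm:sep}. We intersect two classes. Thresholds are easy to learn without privacy, and the class of all functions on $d$ points is easy to learn privately from realizable data. Either class can be used to learn the intersection. A private agnostic learner, however, cannot use the thresholds, and must pay for all $d$ dimensions.

The domain is $[d]\times\mathbb N$ together with a point $x_0$. All concepts, and all hypotheses that we construct, take the value $0$ at $x_0$. Thus $\{(x_0,0)\}$ is an anchor set. For $\theta\in\mathbb N$ and $\sigma\in\{0,1\}^d$, define
\[
c_{\theta,\sigma}(j,x)=\begin{cases}\sigma_j&\text{if }\sigma_j=\I[x>\theta],\\(\theta,\sigma)&\text{otherwise.}\end{cases}
\]
These concepts form $\CC_d$. We call the labels $(\theta,\sigma)$ \emph{names}. Labels that identify the concept are a familiar device in multiclass learning~\citep{daniely2014}. Replacing every name by $*$ gives the partial class.

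Both classes have graph dimension $d$. In a shattered set of two or more examples, each example is labeled correctly by at least two concepts, so it does not carry a name. An example at $x_0$ cannot be shattered. Two examples with the same $j$ and different binary labels cannot both be labeled correctly. If they have the same $j$ and the same label, then correctness on one of them implies correctness on the other. So a shattered set has at most $d$ elements. Conversely, the examples $((j,2),1)$ for $j\in[d]$ are shattered by the concepts with $\theta=1$.

The next lemma says that a private algorithm cannot obtain even a small correlation with every threshold. It follows the Ramsey method of \citet{alon2019}. We apply that method to second moments, so as to get a bound that holds with high probability. For a binary hypothesis $h$, let $\bar h(x)=\frac1d\sum_jh(j,x)$. Let $\bar h(Q)$ be the average of $\bar h$ over a finite set $Q\subseteq\mathbb N$.

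\begin{lemma}\label{lem:flat}
Let $\A$ be an $(\eps,\delta)$-private algorithm that reads $n$ examples and outputs a binary hypothesis $h$, where $\eps\le1$. For every $\eta>0$ there are finite nonempty sets $X_0,X_1\subseteq\mathbb N$ with $\max X_0<\min X_1$ and the following property. Fix any $(j_i,y_i)\in[d]\times\{0,1\}$ for $i\in[n]$, draw each $x_i$ independently and uniformly from $X_{y_i}$, and run $\A$ on the examples $((j_i,x_i),y_i)$. Then
\[
\Pr\big[|\bar h(X_1)-\bar h(X_0)|>\eta\big]\le n\delta+\eta .
\]
\end{lemma}

\begin{proof}
Let $b$ be a large integer. Color each $(n+2)$-element subset of $\mathbb N$ by a list of the values $\lfloor b\,\E[\bar h(u)\bar h(v)]\rfloor$. The list has one entry for each choice of $(j_i,y_i)_{i\le n}$ and each way of assigning the elements of the subset, by rank, to the roles $x_1,\dots,x_n,u,v$. There are finitely many colors, so Ramsey's theorem gives a monochromatic set of size $2b^2+1$. Identify it, in order, with $\{1,\dots,2b^2+1\}$.

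Consider a fixed input with distinct $x_i$ in this set. A \emph{gap} is an interval that contains no $x_i$. For all $u\ne v$ in one gap, $\E[\bar h(u)\bar h(v)]$ is within $1/b$ of a single number $p\in[0,1]$. Let $Q,Q'$ be subsets of one gap, each of size at least $b$. Write $\bar h(Q)-\bar h(Q')=\sum_ua_u\bar h(u)$, where $\sum a_u=0$, $\sum|a_u|\le2$ and $\sum a_u^2\le2/b$. Then
\[
\E\big(\bar h(Q)-\bar h(Q')\big)^2=\sum_{u,v}a_ua_v\big(\E[\bar h(u)\bar h(v)]-p\big)\le\frac2b+\frac4b .
\]
With $\zeta=b^{-1/3}$, Markov's inequality gives
\begin{equation}\label{eq:gap}
\Pr\big[|\bar h(Q)-\bar h(Q')|>\zeta\big]\le6\zeta .
\end{equation}

Take $X_0=\{1,\dots,b^2\}$ and $X_1=\{b^2+1,\dots,2b^2\}$. Except with probability $O(n^2/b)$, the $x_i$ are at distance more than $b$ from each other and from $0$, $b^2$ and $2b^2$. Fix such a draw. Let $Q_i^-$ and $Q_i^+$ be the $b$ points just below and just above $x_i$. Moving $x_i$ to $2b^2+1$ gives a neighboring input in which these two sets lie in one gap. By privacy and~\eqref{eq:gap}, on the original input,
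\begin{equation}\label{eq:jump}
\Pr\big[|\bar h(Q_i^-)-\bar h(Q_i^+)|>\zeta\big]\le6e\zeta+\delta .
\end{equation}

Removing the $x_i$ cuts $X_0$ and $X_1$ into $n+2$ intervals in total, each of size at least $b$. The two intervals that meet at $b^2$ lie in one gap and are compared by~\eqref{eq:gap}. The two that meet at $x_i$ are compared through $Q_i^-$ and $Q_i^+$, using~\eqref{eq:gap} twice and~\eqref{eq:jump} once. So, except with probability $n\delta+O(n\zeta)$, the averages of $\bar h$ on all the intervals are within $(3n+1)\zeta$ of each other. In that case $|\bar h(X_1)-\bar h(X_0)|\le(3n+1)\zeta+2n/b^2$. It remains to choose $b$ large enough in terms of $n$ and $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(i) Given $n$ examples, list the hypothesis that is $1$ on $[d]\times\mathbb N$, the thresholds $(j,x)\mapsto\I[x>x_i]$, and the concepts whose names appear in the sample. For each $c_{\theta,\sigma}$, some listed hypothesis is correct on every sample entry on which $c_{\theta,\sigma}$ is correct. Indeed, if its name appears, it is itself listed. Otherwise we take a listed hypothesis that agrees with $\I[x>\theta]$ on the sample. The list has at most $2n+1$ members, each determined by at most one example. Hoeffding's inequality, applied to each member on the remaining examples and to one nearly optimal concept, shows that the empirically best member has excess error $O(\sqrt{\log n/n})$ with probability at least $3/4$.

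(ii) Add Laplace noise of scale $4/\eps$ to the count of each name that appears in the sample. Release the names whose noisy count exceeds $1+(4/\eps)\ln(2/\delta)$. This thresholded histogram is $(\eps/2,\delta)$-private~\citep{korolova2009}. The candidates are the released concepts and the $2^d$ hypotheses $h_\sigma(j,x)=\sigma_j$. Choose one with probability proportional to $e^{-\eps|F(h)|/4}$, which is $\eps/2$-private~\citep{mcsherry2007}.

Suppose the target is $c_{\theta,\sigma}$ and $n$ is a large multiple of $(d+\log(1/\delta))/(\alpha\eps)$. Only one name can appear. If it appears at least $\alpha n/4$ times, it is released with probability at least $11/12$. Otherwise $h_\sigma$ errs on fewer than $\alpha n/4$ examples. In either case the chosen hypothesis errs on at most $\alpha n/2$ examples, except with further probability $1/12$. All candidates lie in a fixed set of size $2^d+1$. By a Chernoff bound, the chosen one has error at most $\alpha$, except with further probability $1/12$. For the partial class we skip the histogram, since $h_\sigma$ has error zero.

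(iii) Let $\nu=20\alpha\le1/4$, and suppose a learner uses $n<d/(128\nu^2)$ examples. Then $n\delta\le1/20$. We only use distributions with labels in $\{0,1\}$, so we may assume that the learner's output $h$ is binary. Take $X_0,X_1$ from Lemma~\ref{lem:flat} with $\eta=2\alpha\le1/40$.

For $\sigma\in\{0,1\}^d$, define $\D_\sigma$ as follows. Draw $j\in[d]$ uniformly. Set $y=\sigma_j$ with probability $1/2+\nu$, and $y=1-\sigma_j$ otherwise. Then draw $x$ uniformly from $X_y$. With $\theta=\max X_0$, the concept $c_{\theta,\sigma}$ is correct exactly when $y=\sigma_j$. Hence $\opt\le1/2-\nu$ for both classes.

Let $h_j^y$ be the average of $h(j,\cdot)$ over $X_y$, and put $\psi_j=h_j^0+h_j^1-1\in[-1,1]$. A direct computation gives
\[
1-\err_{\D_\sigma}(h)=\frac12+\frac{\bar h(X_1)-\bar h(X_0)}2+\nu\Psi,\qquad\text{where }\Psi=\frac1d\sum_j(2\sigma_j-1)\psi_j .
\]
With probability at least $3/4-1/20-1/40>2/3$, the learner succeeds and $|\bar h(X_1)-\bar h(X_0)|\le2\alpha$. In that case $\Psi\ge1-2\alpha/\nu=9/10$. Since always $\Psi\ge-1$, we have $\E\Psi>1/4$ for every $\sigma$.

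On the other hand, if $\sigma$ and $\sigma'$ differ in one coordinate, then
\[
\mathrm{KL}(\D_\sigma\,\|\,\D_{\sigma'})=\frac{2\nu}d\ln\frac{1+2\nu}{1-2\nu}\le\frac{16\nu^2}d .
\]
By Pinsker's inequality, $\D_\sigma^n$ and $\D_{\sigma'}^n$ are at total variation distance at most $\sqrt{8n\nu^2/d}<1/4$. Let $\sigma$ be uniform. Pairing the vectors that differ only in coordinate $j$, as in Assouad's method, shows that $\E[(2\sigma_j-1)\psi_j]<1/4$ for each $j$. Thus $\E\Psi<1/4$, a contradiction.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Alon et~al.(2019)]{alon2019} N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.
\bibitem[Alon et~al.(2020)]{alon2020} N.~Alon, A.~Beimel, S.~Moran, and U.~Stemmer. Closure properties for private classification and online prediction. In \emph{COLT}, 2020.
\bibitem[Alon et~al.(2021)]{alon2021} N.~Alon, S.~Hanneke, R.~Holzman, and S.~Moran. A theory of PAC learnability of partial concept classes. In \emph{FOCS}, 2021.
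\bibitem[Balle et~al.(2018)]{balle2018} B.~Balle, G.~Barthe, and M.~Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In \emph{NeurIPS}, 2018.
\bibitem[Beimel et~al.(2015)]{beimel2015} A.~Beimel, K.~Nissim, and U.~Stemmer. Learning privately with labeled and unlabeled examples. In \emph{SODA}, 2015.
\bibitem[Bun et~al.(2015)]{bun2015} M.~Bun, K.~Nissim, U.~Stemmer, and S.~Vadhan. Differentially private release and learning of threshold functions. In \emph{FOCS}, 2015.
\bibitem[Bun et~al.(2023)]{bun2023} M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. In \emph{STOC}, 2023.
\bibitem[Daniely and Shalev-Shwartz(2014)]{daniely2014} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.
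\bibitem[Dharangutte and Sanyal(2026)]{dharangutte2026} P.~Dharangutte and A.~Sanyal. The sample complexity of private PAC learning. arXiv:2612.50950.
\bibitem[Dwork et~al.(2006)]{dwork2006} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.
\bibitem[Dwork et~al.(2015)]{dwork2015} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.
\bibitem[Feldman and Xiao(2014)]{feldman2014} V.~Feldman and D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. In \emph{COLT}, 2014.
\bibitem[Hopkins et~al.(2022)]{hopkins2022} M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{COLT}, 2022.
\bibitem[Jung et~al.(2020)]{jung2020} Y.~H. Jung, B.~Kim, and A.~Tewari. On the equivalence between online and private learnability beyond binary classification. In \emph{NeurIPS}, 2020.
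\bibitem[Kasiviswanathan et~al.(2011)]{kasiviswanathan2011} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM Journal on Computing}, 40(3), 2011.
\bibitem[Korolova et~al.(2009)]{korolova2009} A.~Korolova, K.~Kenthapadi, N.~Mishra, and A.~Ntoulas. Releasing search queries and clicks privately. In \emph{WWW}, 2009.
\bibitem[Li et~al.(2024)]{li2024} B.~Li, W.~Wang, and P.~Ye. Improved bounds for pure private agnostic learning: Item-level and user-level privacy. In \emph{ICML}, 2024.
\bibitem[Li et~al.(2025)]{li2025} B.~Li, W.~Wang, and P.~Ye. Private realizable-to-agnostic transformation with near-optimal sample complexity. In \emph{COLT}, 2025. arXiv:2510.01291.
\bibitem[Littlestone(1988)]{littlestone1988} N.~Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. \emph{Machine Learning}, 2(4), 1988.
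\bibitem[Liu and Talwar(2019)]{liu2019} J.~Liu and K.~Talwar. Private selection from private candidates. In \emph{STOC}, 2019.
\bibitem[McSherry and Talwar(2007)]{mcsherry2007} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. In \emph{FOCS}, 2007.
\bibitem[Moran and Yan(2026)]{moran2026} S.~Moran and C.~Yan. Nearly linear private learning of Littlestone classes. arXiv:2610.23160.
\bibitem[Sauer(1972)]{sauer1972} N.~Sauer. On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13(1), 1972.
\bibitem[Schapire(1990)]{schapire1990} R.~E. Schapire. The strength of weak learnability. \emph{Machine Learning}, 5(2), 1990.
\bibitem[Talagrand(1994)]{talagrand1994} M.~Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Annals of Probability}, 22(1), 1994.
\bibitem[Yu et~al.(2026)]{yu2026} H.~Yu, B.~Deng, and X.~Liu. Neighborhood growth and the sample complexity of differentially private learning. arXiv:2612.50893.
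\end{thebibliography}

\appendix
\section{Classes without an Anchor Set}\label{app:anchor}

Let $\CC$ be any class. Form $\CC^+$ by adding a new point $x_0$ at which all concepts take the same label $y_0$. The new class has an anchor set of size one and the same graph dimension, and an agnostic learner for $\CC^+$ is also one for $\CC$. Under the hypothesis of the next lemma, both conclusions of Theorem~\ref{thm:trans} therefore hold for $\CC$ with $|R|=1$.

\begin{lemma}
Let $\eps\le1$ and $m\ge1/(\alpha\eps)$. Suppose that for every $\alpha'\in[\alpha,1]$, the class $\CC$ has an $(\eps,\delta)$-private $(\alpha',1/2)$-PAC learner with sample complexity $\lceil m\alpha/\alpha'\rceil$. Then $\CC^+$ has an $(\eps,\delta)$-private $(2\alpha,9/10)$-PAC learner with sample complexity $O(m)$. It is proper if the given learners are.
\end{lemma}

\begin{proof}
Let $p$ be the probability that $x\ne x_0$. Estimate it from $O(m)$ examples with the $\eps$-private Laplace mechanism, and clip the estimate to obtain $\hat p\in[\alpha,1]$. From $O(m)$ further examples, take the first $\lceil m\hat p\rceil$ that have $x\ne x_0$, fill any shortfall with a fixed example, and shuffle. Run the learner for $\alpha'=\alpha/\hat p$ on them, and extend its output by $y_0$ at $x_0$. The two stages use disjoint data, and changing one input changes at most one element of the shuffled multiset. So the algorithm is $(\eps,\delta)$-private.

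If $p<\alpha$, every output has error below $\alpha$. Otherwise, for large enough hidden constants, Chernoff and Laplace tail bounds show that with probability at least $4/5$ we have $p/2\le\hat p\le2p$ and there is no shortfall. Given this, the error is at most $p\alpha/\hat p\le2\alpha$ with probability at least $1/2$.
\end{proof}

\section{Discussion on the Running Time}

With one rate, $\Fil$ accesses $\CC$ only through the given learner and a test for realizability. With many rates, it also needs the value $E(S)$. By Claim~\ref{cla:accept} and~\eqref{eq:P}, the one-rate version makes at most $40|R|e^{3\lambda E(S)}$ trials in expectation. This bound is exponential in general, and our results concern sample complexity only. The privacy guarantee covers the output hypothesis. The number of trials must not be released.

\end{document}
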